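# Sharp Bounds on the Deviation of the Nominal Controller in Fully Actuated Safety Filters with Spherical Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a nominal closed loop may deviate from straight-line motion toward the origin before a control barrier function-based safety filter can destroy almost global convergence. We consider fully actuated systems in any dimension $n\ge2$, the Euclidean filter, and nominal fields that differ from $-ax$, $a>0$, by an $a\rho$-Lipschitz map vanishing at the origin. These fields need not be linear or gradients. Let the obstacle be a ball of radius $r$ centered at distance $d>r$ from the origin. We prove that one equilibrium and one orbit are the only exceptions to convergence, for all such fields and all barrier gains, if and only if $\rho\le\min\{d/(d+2r),\,1/\sqrt2\}$. For linear systems, the second bound says that the nominal velocity points within $45^\circ$ of the origin. Above an explicit gain, the exact bound becomes $d/(d+2r)$. For finitely many disjoint balls and high gain, the two bounds together remain sufficient. In the plane, the constant $1/\sqrt2$ is then optimal even for arbitrarily small obstacles.

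## I. Introduction

A safety filter corrects a nominal controller as little as possible so that the state stays in a safe set [3]. The nominal controller can thus be designed without regard to the obstacles. This division of labor is useful only if the corrected system still reaches its goal. The controller that moves straight toward the goal does so from almost every initial condition when the obstacle is a ball, but a general stabilizing controller does not. This paper locates the boundary between the two situations.

#### Literature Review

Controllers based on control barrier functions (CBFs) can have stable undesirable equilibria [4], and inner estimates of the region of attraction are given in [5]. Chen, Mestres, Dall'Anese and Cortés [1] study the undesirable equilibria of filtered linear planar systems with an ellipsoidal obstacle. They show that, in the fully actuated case, the spectrum of the nominal closed loop does not decide whether one of these equilibria is stable. Our question arises from that observation: which property of the nominal closed loop does guarantee convergence? The sequel [2] treats more general safe sets and gives a periodic orbit in dimension three. The recent works [6], [7] obtain global results for affine constraints.

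The closest global results for balls in higher dimension concern gradient fields. Berkane [9] treats the straight-line controller among balls, and Smaili and Berkane [10] treat gradient controllers under a curvature condition. Paternain, Koditschek and Ribeiro [8, Thm. 3] construct navigation functions among balls for convex potentials with condition number less than $1+d/r$, and show that this bound is tight. The same constant appears below, in the form $d/(d+2r)$. In these works a potential decreases along trajectories, so it suffices to study equilibria. A nominal field with a rotational part supplies no such potential, and the main task is to exclude recurrent motion.

#### Statement of Contributions

We consider fully actuated systems with the Euclidean filter. Nominal fields are measured by their relative Lipschitz distance $\rho$ from a straight-line controller. The class $\mathcal K_\infty$ function is locally Lipschitz and at least linear near zero.

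*(i)* We show that if the nominal field points within $45^\circ$ of the origin, then at every gain each trajectory around a ball approaches either the origin or the obstacle. We also show that if $\rho\le d/(d+2r)$, at most one equilibrium and one other orbit approach the obstacle (Section III).

*(ii)* For one ball in any dimension $n\ge 2$, we find the largest $\rho$ for which every nominal field gives almost global convergence. It is $\min\{d/(d+2r),1/\sqrt2\}$ if the gain is arbitrary, and $d/(d+2r)$ if the gain is high. In both cases linear controllers are the worst ones (Section IV).

*(iii)* For finitely many disjoint balls and high gain, we show that the two bounds together still suffice. In particular, $\rho\le1/3$ works for every arrangement that leaves the origin free. For each $\rho>1/\sqrt2$, we construct arbitrarily small discs in the plane that, at all high gains, keep every distant trajectory of a stable linear system from reaching the origin (Section V).

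## II. Preliminaries and Problem Statement

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\angle(u,v)\in[0,\pi]$ for the angle between nonzero vectors, and $s_+=\max\{s,0\}$. A dot denotes the derivative along the filtered system. Two trajectories lie on the same *orbit* if one is a forward time shift of the other. We use the standard fact that the limit set of a bounded forward trajectory is compact and consists of trajectories defined for all $t\in\mathbb R$. Throughout, $n\ge2$.

### A. Safety filters for a spherical obstacle

Consider $\dot x=f(x)+g(x)v$ on $\mathbb R^n$. Here $f$ is the nominal closed loop, which is locally Lipschitz with $f(0)=0$, the matrix $g(x)$ is invertible, and $v$ is the correction. The obstacle has center $c$ and radius $r$, with $d:=\|c\|>r$. Put
$$
y=x-c,\qquad R=\|y\|,\qquad h=R^2-r^2,\qquad \mathcal C=\{h\ge0\}.
$$
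An extended class $\mathcal K_\infty$ function $\alpha$ is *admissible* if it is locally Lipschitz and $\liminf_{s\downarrow0}\alpha(s)/s>0$. This includes $\alpha(s)=\alpha_0s$ for every gain $\alpha_0>0$. All functions $\alpha$ below are admissible.

The filter minimizes $v^\top G(x)v$ subject to $\dot h\ge-\alpha(h)$. As in the fully actuated case of [1], we take the Euclidean weight $G=g^\top g$. With $\eta=2y^\top f+\alpha(h)$, the closed loop is
$$
\dot x=F(x):=f(x)+\mu(x)\,y,\qquad \mu=\frac{(-\eta)_+}{2R^2}. \tag{1}
$$
The field $F$ is locally Lipschitz away from $c$ and equals $f$ near the origin. Moreover,
$$
\dot h=\max\{2y^\top f,\,-\alpha(h)\}, \tag{2}
$$
so $\mathcal C$ and its interior are forward invariant. For $x\in\mathcal C$, the vector $F(x)$ is the projection of $f(x)$ onto a half-space containing $0$, and
$$
\|F\|\le\|f\|,\qquad 0\le\mu\le(-y^\top f)_+/R^2. \tag{3}
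$$
We consider only trajectories in $\mathcal C$. A nonzero equilibrium is called *undesirable*.

### B. Problem Statement

**Definition 1** *(Nominal fields of deviation at most $\rho$).* For $0\le\rho<1$, the class $\mathcal N_\rho$ consists of the fields $f$ with $f(0)=0$ such that, for some $a>0$, the map $x\mapsto f(x)+ax$ is $a\rho$-Lipschitz on $\mathbb R^n$.

For such a field, put $m=a(1-\rho)$ and $L=a(1+\rho)$. The definition gives
$$
x^\top f(x)\le-m\|x\|^2,\qquad m\|x\|\le\|f(x)\|\le L\|x\|, \tag{4}
$$
$$
(x-z)^\top\big(f(x)-f(z)\big)\ge-L\|x-z\|^2, \tag{5}
$$
$$
\angle(f(x),-x)\le\arcsin\rho\qquad(x\ne0). \tag{6}
$$
We set
$$
\rho_o=\frac{d}{d+2r},\qquad \kappa=1+\frac dr .
$$
Then $\rho\le\rho_o$ if and only if $L\le\kappa m$.

A bounded obstacle rules out global convergence for topological reasons [11]. We ask for the exceptional set to be a single curve per obstacle.

**Definition 2** *(Trap-free closed loop).* A closed loop is *trap-free* if each obstacle carries exactly one undesirable equilibrium, exactly one nonconstant orbit converges to each of these, and all other trajectories converge to the origin.

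The origin then attracts all of $\mathcal C$ except a set of measure zero.

**Problem 1.** Find the largest $\rho$ such that the closed loop is trap-free for every $f\in\mathcal N_\rho$, both for arbitrary $\alpha$ and for high gain. Determine what changes when there are several obstacles.

## III. Characterization of the Trajectories that Miss the Origin

We first give two sufficient conditions for the following property.

**(P)** Every trajectory of (1) is bounded, and either converges to the origin or satisfies $h(x(t))\to0$.

We then count the trajectories with $h(x(t))\to0$.

### A. Motion away from the obstacle

For $x\in\mathcal C\setminus\{0\}$, let $\psi=\angle(x,y)$ and define
$$
Z=\sqrt2\,\|x\|-R,\qquad Q=R^2+Z^2-2d^2 .
$$
The law of cosines, $d^2=\|x\|^2+R^2-2\|x\|R\cos\psi$, gives
$$
Q=2\sqrt2\,\|x\|R\,(\sqrt2\cos\psi-1). \tag{7}
$$
Thus the region $\psi\ge\pi/4$ is described by a disc in the $(R,Z)$-plane. The next result shows that one coordinate is monotone inside this disc and the other is monotone outside it.

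**Lemma 1** *(Sign rules).* Suppose that $f(x)\neq0$ and $\angle(f(x),-x)\le\pi/4$ for all $x\ne0$. On $\mathcal C\setminus\{0\}$ the following hold.

(i) If $Q\ge0$, then $\dot R\le0$. The inequality is strict if $Q>0$ and $R>r$.

(ii) If $Q\le0$, then $\dot Z\le0$. The inequality is strict if $Q<0$.

(iii) If $Q=0$ and $R>r$, then $\dot R+\dot Z<0$.

(iv) If $Q\ge0$ and $Z\le0$, then $R>d$.

*Proof.* (i) By (7), $\psi\le\pi/4$, so $\angle(-f,y)\le\pi/2$. Hence $y^\top f\le0$, strictly if $Q>0$. Now apply (2).

(ii) The vector $\nabla Z=\sqrt2\,x/\|x\|-y/R$ has component $\sqrt2-\cos\psi$ along $x$, and its component orthogonal to $x$ has length $\sin\psi$. We have $\sin\psi\le\sqrt2-\cos\psi$, with equality only for $\psi=\pi/4$. So $\angle(\nabla Z,x)\le\pi/4$, and therefore $\nabla Z^\top f\le0$, strictly if $Q\ne0$. Also, $\mu\nabla Z^\top y=\mu R(\sqrt2\cos\psi-1)\le0$ when $Q\le0$.

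(iii) Both derivatives are nonpositive, so we may assume $\dot R=0$. Since $\alpha(h)>0$, (2) gives $y^\top f=0$, and hence $\mu=0$. Then $\dot R+\dot Z=\sqrt2\,x^\top f/\|x\|<0$.

(iv) Here $-R<Z\le0$, so $2d^2\le R^2+Z^2<2R^2$. ∎

**Proposition 1** *(The $45^\circ$ condition).* Under the hypothesis of Lemma 1, property (P) holds for every admissible $\alpha$.

*Proof.* If $R\ge\sqrt2d$, then $Q\ge0$. By Lemma 1(i), the set $\mathcal C\cap\{R\le R_0\}$ is forward invariant for each $R_0\ge\sqrt2d$. Hence trajectories are bounded.

Let $\Lambda$ be the limit set of a trajectory that does not converge to the origin. The origin is asymptotically stable, so $0\notin\Lambda$. Suppose that the maximum of $R$ on $\Lambda$ exceeds $r$. At a maximizer we have $\dot R=0$, and so $Q\le0$. Define
$$
\Omega=\{x\in\mathcal C: R^2+Z_+^2\le2d^2\},\qquad W=\max\{Z|Z|,\;R^2-2d^2\}.
$$
The maximizer lies in $\Omega$ and satisfies $W\le2d^2-R^2<2d^2-r^2$. Let $z$ minimize $W$ on the compact set $\Lambda\cap\Omega$. Then $W(z)<2d^2-r^2$.

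By Lemma 1(iv), a point with $Q=0$ and $R=r$ has $Z>0$ and $W=2d^2-r^2$. Consequently,
$$
Q=0\ \text{ and }\ W\le W(z)\quad\Longrightarrow\quad R>r. \tag{8}
$$

*Step 1: the trajectory from $z$ stays in $\Omega$ on some interval $[0,\delta]$.* We need only consider the case $R^2+Z_+^2=2d^2$ at $z$.

If $Z>0$, then $Q=0$. By (8) and Lemma 1(i)–(iii), the derivative of $R^2+Z_+^2$ is negative.

If $Z\le0$, then $R=\sqrt2d$ and $Q=Z^2$, and this derivative equals $2R\dot R\le0$. If it vanishes, Lemma 1(i) and (iii) give $Z=0$ and $\dot Z<0$. Then $Z_+=0$ for small $t>0$, while $R\le\sqrt2d$ persists. This proves the claim.

*Step 2: contradiction.* On $\Omega$, the condition $Q>0$ forces $Z<0$. It follows that the first entry of $W$ attains the maximum only where $Q\le0$, and the second only where $Q\ge0$. By Lemma 1(i)–(ii), the right derivative of $W$ is nonpositive on $[0,\delta)$. The trajectory lies in $\Lambda\cap\Omega$, so the minimality of $z$ makes $W$ constant on $[0,\delta]$.

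Near a time with $Q<0$, the function $W=Z|Z|$ strictly decreases. Near a time with $Q>0$, we have $R>d>r$ by Lemma 1(iv), and $W=R^2-2d^2$ strictly decreases. Hence $Q\equiv0$ on $[0,\delta]$. Then $W=Z|Z|$, so $Z$ and $R$ are both constant. This contradicts (8) and Lemma 1(iii).

Therefore $\Lambda\subset\partial\mathcal C$. ∎

By (6), Proposition 1 covers $\mathcal N_\rho$ for $\rho\le1/\sqrt2$. For larger $\rho\le\rho_o$, a high gain confines the filter to a neighborhood of the obstacle. A nominal trajectory then cannot turn fast enough to come back after it has left.

**Proposition 2** *(High gain).* Let $f\in\mathcal N_\rho$ with $1/\sqrt2<\rho\le\rho_o$. Property (P) holds if
$$
\alpha(s)\ge4L\kappa\,s\qquad\text{for all }s\ge0. \tag{9}
$$

*Proof.* Put $\xi=\sqrt2\,r/d$. The inequality $\rho_o>1/\sqrt2$ is equivalent to $\xi<1-1/\sqrt2$. In particular, $\xi<0.3$.

If $R\ge\sqrt2r$, then $h\ge R^2/2$, and
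$$
\alpha(h)\ge2L\kappa R^2>2LR(R+d)\ge-2y^\top f .
$$
So $\eta>0$ there. In particular, $\|x\|$ decreases at exponential rate at least $m$ wherever $\|x\|\ge d(1+\xi)$. Trajectories are therefore bounded, and their limit sets lie in $\{\|x\|\le d(1+\xi)\}$.

Let $\Lambda$ be the limit set of a trajectory that does not converge to the origin, so that $0\notin\Lambda$. Suppose that $\max_\Lambda R>r$, and let $x(t)$ start at a maximizer. By (2), $y^\top f=0$ and $\eta>0$ at $t=0$. Since $x(t)\not\to0$, there is a first time $T>0$ with $\eta=0$. At that time $h>0$, so
$$
y(T)^\top f(x(T))<0,\qquad R(T)<\sqrt2r. \tag{10}
$$
On $[0,T]$ the motion is nominal and $\|x\|$ decreases. Hence $d(1-\xi)\le\|x\|\le d(1+\xi)$ on this interval. With $\nu=md/(2r)$, (4) gives
$$
\nu T\le\frac d{2r}\log\frac{1+\xi}{1-\xi}\le\frac{\sqrt2}{1-\xi^2}<\frac\pi2,
\qquad
\|\dot x\|\ge md(1-\xi)\ge\sqrt2\,r\nu .
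$$

Let $\tau=\dot x/\|\dot x\|$. Definition 1 gives $\|\ddot x+a\dot x\|\le a\rho\|\dot x\|$ almost everywhere. Hence $\|\dot\tau\|\le a\rho=(L-m)/2\le\nu$, and $\angle(\tau(t),\tau(0))\le\nu t$. Since $y(0)^\top\tau(0)=0$,
$$
y(T)^\top\tau(0)=\int_0^T\|\dot x\|\,\tau(t)^\top\tau(0)\,dt\ge\sqrt2\,r\sin(\nu T).
$$
On the other hand, (10) gives $\angle(y(T),\tau(0))>\pi/2-\nu T$, and thus $y(T)^\top\tau(0)<\sqrt2\,r\sin(\nu T)$. This is a contradiction. ∎

### B. Motion along the obstacle

The filter pushes apart any two trajectories that are equally far from $c$. We show that a push strong enough to keep them from the origin is also strong enough to offset the nominal contraction between them.

Let $\beta(x)=1-\kappa\,x^\top y/\|x\|^2$. For $r\le R<d$, the bound $\|x\|\le d+R$ gives
$$
\frac{x^\top y}{\|x\|^2}=\frac12-\frac{d^2-R^2}{2\|x\|^2}\le\frac R{d+R},
\qquad\text{so}\qquad
\beta\ge-\frac{R-r}r. \tag{11}
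$$
On $\partial\mathcal C$, the function $\beta$ is nonnegative and vanishes only at the farthest point $p=(1+r/d)c$. The same quotient $x^\top y/\|x\|^2$ underlies the condition of [8].

**Lemma 2** *(Separation of trajectories).* Let $f\in\mathcal N_\rho$ with $\rho\le\rho_o$. Let $x_1(t)\ne x_2(t)$ be nonzero trajectories with $h(x_1(t))=h(x_2(t))$ for all $t\ge0$. Then
$$
V=\log\frac{\|x_1-x_2\|^2}{\|x_1\|^\kappa\|x_2\|^\kappa}
\qquad\text{satisfies}\qquad
\dot V\ge\mu(x_1)\beta(x_1)+\mu(x_2)\beta(x_2).
$$

*Proof.* Subscripts denote evaluation at $x_i$. Since $\|y_1\|=\|y_2\|$,
$$
(x_1-x_2)^\top y_1=-(x_1-x_2)^\top y_2=\tfrac12\|x_1-x_2\|^2 .
$$
By (1) and (5),
$$
\tfrac d{dt}\log\|x_1-x_2\|^2\ge-2L+\mu_1+\mu_2 .
$$
By (4) and $L\le\kappa m$,
$$
\kappa\,\tfrac d{dt}\log\|x_i\|\le-L+\mu_i-\mu_i\beta_i,\qquad i=1,2.
$$
Subtracting these two inequalities from the preceding one gives the result. ∎

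**Proposition 3** *(Uniqueness of the exceptional orbit).* Let $f\in\mathcal N_\rho$ with $\rho\le\rho_o$.

(i) System (1) has at most one undesirable equilibrium. Every trajectory with $h\to0$ converges to it, and at most one nonconstant orbit does so.

(ii) If (P) also holds, then (1) is trap-free.

*Proof.* (i) Let $\mathcal S$ be the set of points whose forward trajectory stays in $\partial\mathcal C$. This set is compact and forward invariant. An undesirable equilibrium has $\eta<0$ because $f\neq0$ there. It then has $h=0$ by (2), so it belongs to $\mathcal S$.

Suppose that $\mathcal S$ contains two points. Start $x_1,x_2$ at a pair that maximizes the continuous function $e^V$ on $\mathcal S\times\mathcal S$. By Lemma 2 and (11), $V$ is nondecreasing, and so it is constant. Hence, at each time and for each $i$, either $x_i=p$ or $\mu(x_i)=0$.

At $p$ the vector $y$ is a positive multiple of $x$, so $\mu(p)>0$ by (4). The two alternatives therefore define disjoint closed sets of times, and one of them holds for all $t\ge0$. The second would give $x_i\to0$, which is impossible on $\partial\mathcal C$. Thus $x_1\equiv x_2\equiv p$, a contradiction.

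So $\mathcal S$ is empty or consists of one equilibrium $x_*$. A trajectory with $h\to0$ has its limit set in $\mathcal S$, and hence converges to $x_*$.

Now take two nonconstant trajectories converging to $x_*$. Since $\eta(x_*)<0$, both eventually satisfy $\dot h=-\alpha(h)$. They then have $h>0$, for otherwise they would reach $\mathcal S=\{x_*\}$ in finite time. After time shifts, they have the same value of $h$, with $R<d$, for all $t\ge0$.

By admissibility of $\alpha$, the difference $R-r$ decays exponentially. If the shifted trajectories were distinct, Lemma 2, (11) and the boundedness of $\mu$ would bound $V$ from below. This contradicts $\|x_1-x_2\|\to0$.

(ii) It remains to find a nonconstant trajectory that does not converge to the origin. We use the usual topological argument. Suppose that all points of the sphere $\{R=2r\}$ converge to the origin. By compactness and stability, the flow carries the whole sphere into a small ball around the origin in finite time. The sphere is then contractible in $\mathbb R^n\setminus\{c\}$, which is false. So some point of the sphere is not attracted to the origin. By (P) and (i), its trajectory converges to $x_*$. ∎

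## IV. Safety Filters with One Spherical Obstacle

We now show that each of the two bounds is needed. We choose orthonormal coordinates in which $c=(d,0,\dots,0)$. The first example is the $n$-dimensional form of known planar ones, see [1, Fig. 1(d)] and [8, Sec. III-A].

**Proposition 4** *(Stable undesirable equilibrium).* Let $\rho_o<\rho<1$ and
$$
f(x)=-\operatorname{diag}(1-\rho,\,1+\rho,\dots,1+\rho)\,x .
$$
Then $f\in\mathcal N_\rho$, and $p$ is an asymptotically stable equilibrium of (1) for every admissible $\alpha$.

*Proof.* Definition 1 holds with $a=1$. We have $\eta(p)<0$ and $\mu(p)=\kappa(1-\rho)<1+\rho$. The function $h$ and the last $n-1$ components $w$ of $x$ are local coordinates near $p$. They satisfy $\dot h=-\alpha(h)$ and $\dot w=(\mu-1-\rho)w$, which proves the claim. ∎

The second example involves no equilibrium. At low gain, the filter lets the distance to the obstacle grow freely but shrink only slowly. A rotating nominal field can use this asymmetry to stay away forever.

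**Proposition 5** *(Perpetual revolution at low gain).* Let $1/\sqrt2<\rho<1$, $\omega=\sqrt{\rho^2-1/4}$ and $\lambda=-\frac12+i\omega$. On $\mathbb R^n=\mathbb C\times\mathbb R^{n-2}$, let
$$
f(\zeta,w)=(\lambda\zeta,\,-\tfrac32w).
$$
Then $f\in\mathcal N_\rho$. If $\alpha(s)=\alpha_0s$ with $\alpha_0>0$ small enough, a nonempty open set of trajectories of (1) converges to no equilibrium.

*Proof.* We have $|\lambda|=|\lambda+1|=\rho$ and $1/2<\omega<\rho<1$. So Definition 1 holds with $a=1$. Write $\zeta-d=\ell e^{i(\theta+\arg\lambda)}$. Then (1) reads
$$
\frac{\dot\ell}{\ell}=\mu-\frac12+\frac{\rho d}\ell\cos\theta,\qquad
\dot\theta=\omega-\frac{\rho d}\ell\sin\theta,\qquad
\dot w=\Big(\mu-\frac32\Big)w. \tag{12}
$$
Since $\omega>1/2$, we can choose $\rho d/\omega<\ell_0<\ell_1<2\rho d$. Note that $\ell_0>d$. Consider any initial condition with $\ell>\ell_1$ and $\|w\|<r$.

As long as $\ell\ge\ell_0$, we have $0<\omega_0\le\dot\theta\le2$, where $\omega_0=\omega-\rho d/\ell_0$. We also have
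$$
-y^\top f\le\big(\tfrac12+\omega\big)\ell^2+\tfrac32\|w\|^2\le\tfrac32R^2 .
$$
By (3), $\mu\le3/2$, so $\|w\|$ is nonincreasing. Therefore
$$
\tfrac d{dt}\ell^2\ge\dot h\ge-\alpha_0h\ge-\alpha_0\ell^2 .
$$
Combining this with (12), we obtain, for $\ell_0\le\ell\le\ell_1$,
$$
\frac d{dt}\log\ell\ge\chi(\theta)-\frac{\alpha_0}2,\qquad
\chi(\theta)=\Big(\frac{\rho d}{\ell_1}\cos\theta-\frac12\Big)_+ .
$$
The number $I=\frac12\int_0^{2\pi}\chi\,d\theta$ is positive because $\ell_1<2\rho d$. Take $\alpha_0$ such that
$$
\pi\alpha_0/\omega_0<\min\{I,\ \log(\ell_1/\ell_0)\}.
$$

While $\ell\in[\ell_0,\ell_1]$, each full turn of $\theta$ increases $\log\ell$ by at least $I-\pi\alpha_0/\omega_0>0$. A partial turn decreases it by less than $\log(\ell_1/\ell_0)$. So $\ell$ cannot pass from $\ell_1$ to $\ell_0$. Hence $\ell>\ell_0$ and $\dot\theta\ge\omega_0$ for all time, and the trajectory does not converge. ∎

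These results solve Problem 1 for one obstacle.

**Theorem 1** *(Exact bounds for one ball).* Let $n\ge2$, $d>r>0$ and $0\le\rho<1$.

(i) System (1) is trap-free for every $f\in\mathcal N_\rho$ and every admissible $\alpha$ if and only if
$$
\rho\le\min\Big\{\frac d{d+2r},\ \frac1{\sqrt2}\Big\}.
$$

(ii) System (1) is trap-free for every $f\in\mathcal N_\rho$ and every admissible $\alpha$ satisfying (9) if and only if $\rho\le d/(d+2r)$. No larger gain improves this bound.

When the bound in (i) or (ii) fails, there are a linear $f\in\mathcal N_\rho$ and a linear $\alpha$ of the allowed kind for which a nonempty open subset of $\mathcal C$ is not attracted to the origin.

*Proof.* Under the stated bounds, (P) follows from (6) and Proposition 1 if $\rho\le1/\sqrt2$, and from Proposition 2 otherwise. Proposition 3 then shows that (1) is trap-free. The converse statements follow from Propositions 4 and 5. ∎

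**Remark 1** *(Role of rotation).* The constant $1/\sqrt2$ is the smaller bound exactly when $d>(2+2\sqrt2)r$. It plays no role for gradient fields. If $f=-\nabla U\in\mathcal N_\rho$, then $\dot U=-f^\top F\le-\|F\|^2$, and LaSalle's principle gives (P) at every gain.

For linear systems, Theorem 1 has a geometric form. For a real matrix $A$ with $A+A^\top\prec0$, define the *turning angle*
$$
\phi(A)=\max_{x\ne0}\angle(Ax,-x).
$$
Gustafson's min-max theorem ([12, Ch. 3], see also [13]) states that $\sin\phi(A)=\min_{t>0}\|I_n+tA\|$. So $x\mapsto Ax$ belongs to $\mathcal N_\rho$ exactly when $\phi(A)\le\arcsin\rho$. Since $\rho_o$ ranges over $(1/3,1)$ as the ball varies, we obtain the following.

**Corollary 1** *(Linear nominal controllers).* Let $0\le\phi_0<\pi/2$. System (1) is trap-free for every admissible $\alpha$ and every $f(x)=Ax$ with $\phi(A)\le\phi_0$ if and only if
$$
\phi_0\le\min\Big\{\arcsin\frac d{d+2r},\ \frac\pi4\Big\}.
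$$
The largest $\phi_0$ that works for all balls with $d>r$ is $\arcsin(1/3)\approx19.47^\circ$.

## V. Safety Filters with Several Spherical Obstacles

Consider $N$ pairwise disjoint closed balls with centers $c_i$ and radii $r_i<d_i:=\|c_i\|$. Now $\mathcal C=\bigcap_i\{h_i\ge0\}$, and the filter imposes all the constraints $\dot h_i\ge-\alpha(h_i)$. They are feasible on $\mathcal C$, since the zero velocity satisfies them.

Let $f\in\mathcal N_\rho$. Choose $\bar r_i\in(r_i,d_i)$ such that the balls $B_i=\{\|x-c_i\|\le\bar r_i\}$ are still disjoint. Assume that
$$
\alpha(R^2-r_i^2)>2LR(R+d_i)\qquad\text{for all }R\ge\bar r_i\text{ and all }i. \tag{13}
$$
This holds whenever $\alpha(s)\ge\alpha_0s$ for $s\ge0$, with $\alpha_0$ large enough.

Outside $\operatorname{Int}B_i$, condition (13) ensures that every velocity of norm at most $\|f(x)\|$ satisfies constraint $i$. Let $F_i$ be the field (1) for obstacle $i$ alone. By (3), the closed-loop field equals $F_i$ at every point of $\mathcal C$ outside $\bigcup_{j\ne i}\operatorname{Int}B_j$. It equals $f$ on $\mathcal D=\mathbb R^n\setminus\bigcup_j\operatorname{Int}B_j$.

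### A. Sufficiency of the two bounds

The norm $\|x\|$ may grow while a trajectory slides around an obstacle. Under the $45^\circ$ condition, a complete passage never increases it.

**Theorem 2** *(Finitely many balls).* Let $f\in\mathcal N_\rho$, where $\rho\le1/\sqrt2$ and $\rho\le d_i/(d_i+2r_i)$ for all $i$. If (13) holds, the closed loop is trap-free. The conditions on $\rho$ hold for every arrangement as above when $\rho\le1/3$.

*Proof.* Consider a trajectory that lies on $\partial B_i$ at times $t_0<t_1$ and in $\operatorname{Int}B_i$ in between. We claim that $\|x(t_1)\|\le\|x(t_0)\|$. We use $R,Z,Q$ for obstacle $i$. Since $R(t_0)=R(t_1)=\bar r_i$, it suffices to prove $Z(t_1)\le Z(t_0)$.

On $B_i$ we have $R<d_i$, so $Q\ge0$ implies $Z>0$ by Lemma 1(iv). Also $\dot R(t_1)\ge0$, so $Q(t_1)\le0$ by Lemma 1(i).

If $Q(t_0)>0$, these facts give $Z(t_0)>|Z(t_1)|$.

If $Q(t_0)\le0$, let $[t_0,t_*]$ be the largest initial subinterval of $[t_0,t_1]$ on which $Q\le0$. By Lemma 1(ii),
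$$
Z(t_*)\le Z(t_0)\le\sqrt{2d_i^2-\bar r_i^2}.
$$
Suppose that $t_*<t_1$. Then $Q(t_*)=0$ and $Z(t_*)>0$, so $R(t_*)\ge\bar r_i>r_i$. Lemma 1(i)–(iii) gives $\dot Q(t_*)<0$, which contradicts the choice of $t_*$. Thus $t_*=t_1$, and the claim is proved.

Now take any trajectory and let $\mathcal T=\{t:x(t)\in\mathcal D\}$. For $t'<t$ in $\mathcal T$, the claim and (4) give
$$
\|x(t)\|\le\|x(t')\|\,e^{-m|\mathcal T\cap[t',t]|},
$$
where $|\cdot|$ is Lebesgue measure. If $|\mathcal T|=\infty$, the trajectory converges to the origin.

Suppose that $|\mathcal T|<\infty$. The speed is bounded on $\mathcal T$, so each transfer between two different balls $B_i$ takes at least a fixed amount of time in $\mathcal T$. There are therefore finitely many transfers, and the trajectory eventually solves $\dot x=F_i(x)$ for one $i$. By Theorem 1(i), it converges to the origin or to the unique undesirable equilibrium of $F_i$.

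The closed loop coincides with $F_i$ near that equilibrium. By uniqueness of solutions, exactly one nonconstant orbit converges to it. ∎

### B. Necessity of the $45^\circ$ bound in the plane

For one obstacle, high gain removes the bound $1/\sqrt2$. For many obstacles it does not, because small deflections can accumulate. A similar effect is used to sort particles with arrays of posts [14]. To reach the sharp angle, we use discs of many different sizes.

A *staircase* in $\mathbb C$ consists of the graph of a continuous, nondecreasing, piecewise affine function on a compact interval, together with finitely many disjoint closed discs in the open vertical strip over that interval. We require that:

(a) every non-horizontal edge, including its endpoints, lies in the interior of a disc;

(b) if a disc meets a horizontal edge, its center is strictly lower than that edge.

A slope $\sigma\ge0$ is *attainable* if some staircase joins $0$ to $1+i\sigma$.

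**Lemma 3** *(Steep staircases).* The supremum of the attainable slopes is at least $1$.

*Proof.* The slope $0$ is attainable with no discs. Let $\sigma$ be attainable. By concatenating small scaled copies, we can join the endpoints of any segment of slope $\sigma$ by a staircase whose graph and discs are arbitrarily close to that segment.

For $0<\delta<1/2$, take the closed unit disc and the polygonal path through
$$
-1-\delta+i\delta,\qquad -1+\delta+i\delta,\qquad i(1-\delta^3),\qquad P=\delta+i(1-\delta^3).
$$
The middle edge lies in the open unit disc. The other two edges are horizontal and have positive height.

Since $|P|>1$, the segment from $P$ to $P+1+i\sigma$ has positive distance from the unit disc. Replace it by a staircase that also misses the unit disc. The new discs lie in $\delta<\operatorname{Re}\zeta<1+\delta$, so they miss the first three edges. The result is a staircase of slope
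$$
\frac{1+\sigma-\delta-\delta^3}{2+2\delta}.
$$
Letting $\delta\to0$, we see that the supremum $\sigma_*$ satisfies $\sigma_*\ge(1+\sigma_*)/2$. ∎

**Theorem 3** *(Small discs can screen the origin).* Let $n=2$, $1/\sqrt2<\rho<1$ and $0<\varepsilon<1$. There are a linear $f\in\mathcal N_\rho$, finitely many disjoint closed discs in $\{1/2<\|x\|<2\}$ with $r_i<\varepsilon d_i$, and $\alpha_0>0$ with the following property. For every admissible $\alpha$ with $\alpha(s)\ge\alpha_0s$ for $s\ge0$, no trajectory with $\|x(0)\|\ge2$ converges to the origin.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega=\sqrt{\rho^2-1/4}>1/2$ and $f(x)=(-\frac12-i\omega)x$, which belongs to $\mathcal N_\rho$. By Lemma 3, there is a staircase from $0$ to $q=1+i\sigma$ with $\omega\sigma>1/2$. Extend it periodically with period $q$. For a positive integer $M$, put
$$
\Phi(\zeta)=\exp\Big(-\frac{2\pi i\,\zeta}{Mq}\Big).
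$$
This is a covering of $\mathbb C\setminus\{0\}$ with period $Mq$. It maps the periodic graph onto a Jordan curve $\Gamma$ around the origin, and the region above the graph onto the exterior of $\Gamma$.

In the coordinate $\zeta$, the nominal field is the constant $\frac M{2\pi}(\omega-\frac i2)q$. Its imaginary part is $\frac M{2\pi}(\omega\sigma-\frac12)>0$. So $f$ crosses the image of every horizontal edge strictly outward.

For each disc of the staircase, with center $\zeta_j$ and radius $s_j$, place an obstacle with center $c_j=\Phi(\zeta_j)$ and radius $r_j=|\Phi'(\zeta_j)|s_j$. This gives finitely many obstacles, and the configuration is invariant under rotation by $2\pi/M$. The radii are $O(1/M)$, and the obstacles and $\Gamma$ lie within $O(1/M)$ of the unit circle. Each obstacle can therefore meet only edges and obstacles from a bounded number of neighboring periods.

As $M\to\infty$, the maps $(\Phi-1)/\Phi'(0)$ converge to the identity in $C^1$ on compact sets. Disjointness and conditions (a) and (b) are strict, so for large $M$:

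- the obstacles are disjoint and satisfy $r_j<\varepsilon d_j$;
- the obstacles and $\Gamma$ lie in $\{1/2<\|x\|<2\}$;
- the image of each non-horizontal edge lies in the interior of an obstacle;
- wherever the image of a horizontal edge meets obstacle $j$, the vector $x-c_j$ has positive inner product with the outward normal of that arc.

Fix such an $M$. By compactness, we can choose the balls $B_j$ so that the last property also holds throughout $B_j$. Then choose $\alpha_0$ so that (13) holds.

Near each point of $\Gamma\cap\mathcal C$, the curve $\Gamma$ is the image of a horizontal segment. The closed-loop field at such a point is either $f$, or $f+\mu_j(x-c_j)$ with $x\in B_j$ and $\mu_j\ge0$. In both cases it points strictly outward. Hence no trajectory in $\mathcal C$ can reach $\Gamma$ from the exterior. ∎

**Remark 2** *(Relation to a planar high-gain statement).* Take $\varepsilon$ so small that $\rho\le d_i/(d_i+2r_i)$ for all $i$. By Proposition 3(i), only finitely many orbits converge to undesirable equilibria. So almost every trajectory with $\|x(0)\|\ge2$ in Theorem 3 is bounded and converges to no equilibrium, at all high gains.

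This is incompatible with Proposition 4.5 in the arXiv version of [2], which asserts that bounded planar trajectories converge at high gain. The proof there intersects a hypothetical cycle with a nominal arc that ends on an obstacle. However, the cycle depends on the gain, and it can pass between the obstacle and the part of the arc on which the filter is inactive. None of our proofs uses the limit cycle results of [1] or [2].

## VI. Examples

As a first example, consider
$$
f(x)=-x+\tfrac13(\sin x_2,\ \sin x_3,\ \sin x_1)
$$
on $\mathbb R^3$. This field is neither linear nor a gradient, and it belongs to $\mathcal N_{1/3}$. By Theorem 1, the closed loop is trap-free for every ball with $d>r$ and every gain. By Theorem 2, it is trap-free at high gain for every finite family of such balls with disjoint closures.

Next, take $d=10$, $r=1$, $\alpha(s)=\alpha_0s$ and
$$
A=\begin{bmatrix}-0.5&-0.6\\0.6&-0.5\end{bmatrix}.
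$$
With $a=1$, we have $\rho=\sqrt{0.61}\approx0.781$, which lies between $1/\sqrt2$ and $\rho_o=5/6$. Theorem 1(ii) shows that the closed loop is trap-free for $\alpha_0\ge79$. Proposition 5 shows that, for small $\alpha_0$, all distant trajectories revolve around the obstacle forever. The equilibria are the same in both regimes, so they do not reveal the failure.

Finally, the fully actuated examples of [1] have $d=2$ and $r=1$. Corollary 1 then allows turning angles up to $30^\circ$. The matrices $\operatorname{diag}(-5,-1)$ and $\operatorname{diag}(-1,-5)$ both have turning angle $\arcsin(2/3)\approx41.8^\circ$. According to [1, Fig. 1(b), (d)], the first produces a single saddle and the second produces a stable undesirable equilibrium. Our bounds are exact for the class $\mathcal N_\rho$ as a whole. Beyond them, the outcome for an individual controller can depend on its orientation relative to the obstacle.

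## References

[1] Y. Chen, P. Mestres, E. Dall'Anese, and J. Cortés, "Characterization of the dynamical properties of safety filters for linear planar systems," *IEEE Conf. on Decision and Control*, 2024. arXiv:2408.00958.

[2] P. Mestres, Y. Chen, E. Dall'Anese, and J. Cortés, "Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles," arXiv:2501.09289, 2025.

[3] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," *European Control Conference*, 2019.

[4] M. F. Reis, A. P. Aguiar, and P. Tabuada, "Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria," *IEEE Control Systems Letters*, vol. 5, 2021.

[5] W. Shaw Cortez and D. V. Dimarogonas, "On compatibility and region of attraction for safe, stabilizing control laws," *IEEE Trans. Automatic Control*, vol. 67, 2022.

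[6] P. Mestres, S. S. Mousavi, and A. D. Ames, "Dynamical properties of safety filters for linear systems and affine control barrier functions," arXiv:2603.17401, 2026.

[7] A. K. Kiss, P. Mestres, A. Bartfai, S. S. Mousavi, and A. D. Ames, "Regions of attraction of CBF-based safety filters for stable planar linear systems," arXiv:2610.21221, 2026.

[8] S. Paternain, D. E. Koditschek, and A. Ribeiro, "Navigation functions for convex potentials in a space with convex obstacles," *IEEE Trans. Automatic Control*, vol. 63, 2018. arXiv:1605.00638.

[9] S. Berkane, "Navigation in unknown environments using safety velocity cones," arXiv:2007.06649, 2020.

[10] L. Smaili and S. Berkane, "A smooth penalty-based feedback law for reactive obstacle avoidance with convergence guarantees," arXiv:2511.09799, 2025.

[11] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Advances in Applied Mathematics*, vol. 11, 1990.

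[12] K. E. Gustafson and D. K. M. Rao, *Numerical Range: The Field of Values of Linear Operators and Matrices*. Springer, 1997.

[13] E. Asplund and V. Pták, "A minimax inequality for operators and a related numerical range," *Acta Mathematica*, vol. 126, 1971.

[14] L. R. Huang, E. C. Cox, R. H. Austin, and J. C. Sturm, "Continuous particle separation through deterministic lateral displacement," *Science*, vol. 304, 2004.
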